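\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\hO}{h_{\mathrm{OPT}}}
\newcommand{\hF}{h_{\mathrm F}}
\newcommand{\hP}{h_{\mathrm P}}
\newcommand{\Knap}{\operatorname{Knap}}
\newcommand{\load}{\operatorname{load}}

\title{The Exact Worst-Case Gap between the Practical and\\ Flow-Based Lower Bounds on Optimal Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berger, Beckmann, and Harchol-Balter gave two lower bounds on the optimal miss ratio (OPT) of a cache with variable object sizes. FOO-L solves a min-cost flow problem. PFOO-L only sorts, and it is the one that scales to full production traces. PFOO-L is accurate in their measurements, but it comes with no guarantee. How wrong can it be, and could another bound built from the same information do better?

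We determine the worst-case additive gap between the two miss ratios. Over all traces with at most $d$ distinct object sizes, it is exactly $\frac{d}{2(d+1)}$. This is $1/4$ for equal sizes and tends to $1/2$. Over all traces whose sizes lie within a factor $\Delta$, it is $\frac12-(1+o(1))\frac{\ln\ln\Delta}{2\ln\Delta}$ as $\Delta\to\infty$. When no object exceeds a fraction $\delta$ of the cache, the same values give PFOO-L's worst-case error against OPT, to within $2\sqrt\delta$.

No lower bound computed from per-object statistics has a smaller worst-case error. We construct pairs of traces with the same object sizes and the same reuse distances for every object, whose optimal miss ratios differ by almost the full gap. Finally, we characterize the worst case for each histogram of resource costs, and we show that no trace has a large gap at most cache sizes in a wide logarithmic range.
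\end{abstract}

\section{Introduction}

A lower bound on the optimal miss ratio tells a cache designer when to stop. If a policy is close to the bound, little is left to gain. If it is far from the bound, then either the policy or the bound is weak, and the designer needs to know which. \emph{How far below the optimum can a practical lower bound be? Can it be improved without giving up what makes it practical?}

\subsection{The problem: A practical bound with no guarantee}

With variable object sizes, computing the offline optimum (OPT) is NP-hard~\cite{chrobak}. Berger, Beckmann, and Harchol-Balter~\cite{foo} therefore introduced two relaxations. FOO-L lets the cache hold fractions of objects. PFOO-L goes further and enforces the capacity only on average over the trace. It gives each potential hit a \emph{resource cost}, equal to object size times reuse distance, and buys the cheapest hits until it has spent the trace length times the capacity.

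Only PFOO-L was fast enough for the full traces in~\cite{foo}. On prefixes of ten million requests, its miss ratio was on average $0.004$ below OPT for CDNs, $0.02$ for web applications, and $0.04$ for storage. That paper explains this accuracy informally and notes that PFOO has no approximation guarantee. One might expect that none exists, since PFOO-L may spend the resources of the whole trace on one brief burst.

\subsection{Our approach: Conflicts take time}

A burst cannot be arbitrarily brief, because a trace has only one request per time step. If many reuse intervals compete for the cache at one moment, they contain each other's requests. They are therefore long, and PFOO-L has to pay for that length.

The exact gap depends on how often this happens in \emph{both} directions. A large object that is reused quickly can hide between two requests to a small one. It lengthens the small object's interval, but its own intervals stay short. In the relevant accounting, objects of equal size gain nothing by hiding from each other. We capture this in a quadratic inequality, and we construct traces on which that inequality is asymptotically tight.

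\subsection{Summary of results}

The \emph{gap} of a trace is FOO-L's miss ratio minus PFOO-L's. Table~\ref{tbl:summary} shows its supremum over all traces and capacities.

\begin{table}[h]
\centering
\begin{tabular}{lc}
\toprule
\textbf{Object sizes} & \textbf{Worst-case gap}\\
\midrule
All equal & $1/4$\\
At most $d$ distinct values & $d/(2d+2)$\\
Unrestricted & $1/2$\\
Within a factor $\Delta\to\infty$ & $1/2-(1+o(1))\ln\ln\Delta/(2\ln\Delta)$\\
\midrule
Within a factor $10^3$ & between $0.377$ and $0.409$\\
Within a factor $10^6$ & between $0.409$ and $0.444$\\
Within a factor $10^9$ & between $0.426$ and $0.460$\\
\bottomrule
\end{tabular}
\caption{Worst-case gap between FOO-L and PFOO-L. The lower bounds hold with objects that are arbitrarily small relative to the cache. If no object exceeds a fraction $\delta$ of the cache, PFOO-L's error against OPT exceeds the gap by at most $2\sqrt\delta$.}
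\label{tbl:summary}
\end{table}

Thus PFOO-L can report almost no misses on a trace where every policy misses almost half the time. For small objects, it can do no worse. More generally, if PFOO-L reports hit ratio $y$, then FOO-L's hit ratio is at least $y^2/2$, and this is tight for every $y$.

\subsection{Contributions}
\begin{itemize}
\item We bound the gap on every trace, with no stochastic assumptions (Section~\ref{sec:upper}).
\item We construct \emph{nested scans}, which match this bound (Section~\ref{sec:lower}).
\item We show that no lower bound that sees only each object's size and reuse distances has a better worst case (Section~\ref{sec:profile}).
\item We characterize FOO-L's worst case for each histogram of resource costs. We also show that the largest possible average gap, over capacities spread log-uniformly across a factor $e^U$, is $(1+o(1))\ln U/U$ (Section~\ref{sec:refine}).
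\end{itemize}

\section{Background and Motivation}

\subsection{Relaxing capacity to an average is an old idea}

For equal sizes, OPT is given by Belady's rule~\cite{belady}. The optimum under an average capacity constraint is the VMIN policy of Prieve and Fabry~\cite{vmin}, which Denning and Slutz~\cite{gopt} extended to variable sizes. PFOO-L is the value of this relaxation. Our result for $d=1$ is therefore also a sharp comparison between VMIN and Belady's rule with optional admission. We know of no earlier sharp additive comparison, even in this case.

\subsection{Prior evidence of accuracy is stochastic or empirical}

Average-occupancy models are well understood under independent requests. Jiang, Nain, and Towsley~\cite{jnt} prove that such a model becomes exact for LRU in large systems. Recently, Chawla and Christou~\cite{chawla} used an average-occupancy relaxation as the benchmark for a constant-competitive policy. Their setting has weighted pages of equal size, Poisson requests, and known next-request times. Mandarapu and Kunkunuru~\cite{dollars} extend FOO to monetary costs and measure its accuracy. None of these results bounds PFOO-L's error on an arbitrary trace.

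\subsection{Prior worst-case results concern other quantities}

Approximation algorithms for variable sizes~\cite{aak,barnoy} keep a capacity constraint at every time step. Rounding such a relaxation loses little when objects are small~\cite{aak,cms}. We use this known fact to pass from FOO-L to OPT.

Closest in spirit is work that bounds miss ratios from a summary of locality. Albers, Favrholdt, and Giel~\cite{afg} use the working-set function. Panagiotou and Souza~\cite{ps} and Albers and Frascaria~\cite{af} bound OPT using the histogram of stack distances, which count \emph{distinct} intervening pages. These papers assume equal sizes. Stack distances are not per-object statistics, so our impossibility result does not apply to them.

\section{Why PFOO-L Errs, and Why Its Error Is Limited}

This section explains the proofs on a small example. Figure~\ref{fig:example} has $14$ requests, and the capacity is $2$.

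\begin{figure}[h]
\centering
\begin{tabular}{l*{14}{c}}
\toprule
Object & a&b&c&c&c&a&b&d&d&d&a&b&e&f\\
Size   & 1&1&2&2&2&1&1&2&2&2&1&1&1&1\\
\bottomrule
\end{tabular}
\caption{A nested scan with two levels, followed by two requests of padding.}
\label{fig:example}
\end{figure}

\subsection{Nesting hides conflicts from PFOO-L}

The four intervals of a and b cost $5$ each, and the four intervals of c and d cost $2$ each. The total is $28=14\cdot2$, so PFOO-L claims all eight hits. However, c fills the cache, so its two hits displace one hit each of a and b. The same holds for d. No policy gets more than four hits, even fractionally. The gap is $2/7$, which already exceeds the worst case for equal sizes. Our general construction repeats this nesting over many levels.

\subsection{Overview of the guarantee}

By duality, FOO-L's misses are certified by prices on time steps. In the example, we put price $1/2$ on each step between two consecutive requests to c or to d. Every interval then pays one unit of rent, and the whole cache is worth four units.

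We show that any set of intervals that pays much rent has a large resource cost. We join consecutive intervals of an object into \emph{runs} and count the requests that each run places inside another. Every overlapping pair of runs contributes once. It contributes a second time unless a short run of a larger object is nested in a run of a smaller one. With $d$ sizes, at least a fraction $1/d$ of the pairs, suitably weighted, contribute twice. This gives the constant $1/(2(1+1/d))$.

\section{Formal Definition of the Bounds}

\subsection{Notation and definitions}

A trace has $N$ requests. Each object has a fixed positive real size, and $s_i$ is the size of the object requested at time $i$. Let $\ell_i$ be the time of the next request to that object, and let $I=\{i:\ell_i<\infty\}$. \emph{Step} $t$ lies between requests $t$ and $t+1$. Interval $i\in I$ \emph{covers} the steps $i\le t<\ell_i$. Its reuse distance is $\ell_i-i$, and its resource cost is $c_i=s_i(\ell_i-i)$. We write $z_+=\max(z,0)$.

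The variable $x_i\in[0,1]$ is the fraction of the object kept during interval $i$. We use hit ratios, which have the same differences as miss ratios up to sign.

\begin{definition}[\textbf{OPT, FOO-L, and PFOO-L}]
For a capacity $C>0$, FOO-L's hit ratio $\hF$ is the maximum of $\frac1N\sum_{i\in I}x_i$ subject to
\begin{equation}\label{eq:cap}
\load(t):=\sum_{i\in I:\ i\le t<\ell_i}s_ix_i\le C\qquad\text{for every step }t.
\end{equation}
OPT's hit ratio $\hO$ is the same maximum over $x\in\{0,1\}^I$. PFOO-L's hit ratio $\hP$ is the maximum over $x\in[0,1]^I$ subject only to
\begin{equation}\label{eq:budget}
\sum_{i\in I}c_ix_i\le NC.
\end{equation}
The \emph{gap} is $\hP-\hF$.
\end{definition}

Constraint~\eqref{eq:cap} is the one imposed by the flow graph of~\cite{foo}. In particular, admission is optional and there is no prefetching. We let PFOO-L buy its last interval fractionally, which changes its value by less than one hit. Since $\sum_t\load(t)=\sum_ic_ix_i$, we have $\hO\le\hF\le\hP$.

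\subsection{FOO-L is close to OPT when objects are small}

\begin{lemma}[\textbf{Rounding}]\label{lem:round}
If a fraction $\phi$ of the requests go to objects larger than $\delta C$, then
$\hO\ge\hF-2\sqrt\delta-\phi$.
If all objects have the same size and that size divides $C$, then $\hO=\hF$.
\end{lemma}

This follows by the standard method of grouping sizes~\cite{aak,cms}, and Appendix~\ref{app:round} gives the proof. Some rounding term is necessary. On a long trace that alternates between two unit objects, with $C$ just below $2$, $\hF$ is close to $1$ while $\hO\le1/2$.

\subsection{The dual of FOO-L}

Give each step a price $p_t\ge0$, and write
\[
P=\sum_tp_t,\qquad p(i)=\sum_{i\le t<\ell_i}p_t,\qquad v_i=\min\{1,s_i\,p(i)\}.
\]
We call $v_i$ the \emph{rent} of interval $i$. Linear programming duality gives
\begin{equation}\label{eq:dual}
N\hF=\min_{p\ge0}\Big\{CP+\sum_{i\in I}(1-v_i)\Big\}.
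\end{equation}

\section{PFOO-L Has a Guarantee on Every Trace}\label{sec:upper}

Section~\ref{sec:main} states the guarantee, and Sections~\ref{sec:runs}--\ref{sec:together} prove it.

\subsection{Main result and assumptions}\label{sec:main}

The only parameter of the guarantee is the diversity of object sizes.

\begin{definition}[\textbf{Effective number of sizes}]\label{def:D}
Suppose that a trace has at most $d$ distinct sizes, all within a factor $\Delta$. Each of the following is an \emph{effective number of sizes} $D$ for the trace:
\[
\text{(i) } d;\qquad
\text{(ii) } 1+\tfrac12\ln\Delta;\qquad
\text{(iii) } \mu+\frac{1+\ln\Delta/\ln b}{1-b/\mu}\quad\text{for any reals }1<b<\mu.
\]
\end{definition}

For $\gamma>0$ and $y\in[0,1]$, define
\[
g_\gamma(y)=\max_{0\le\lambda\le1}(\lambda y-\gamma\lambda^2)=
\begin{cases}y^2/(4\gamma)&\text{if }y\le2\gamma,\\ y-\gamma&\text{if }y\ge2\gamma.\end{cases}
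\]

\begin{theorem}[\textbf{Worst-case guarantee}]\label{thm:upper}
Let $D$ be an effective number of sizes for a trace, and let $\gamma=\frac{D}{2(D+1)}$. For every capacity $C$ and every $\lambda\in[0,1]$,
\begin{equation}\label{eq:master}
N\hF(C)\ \ge\ \sum_{i\in I}\Big(\lambda-\gamma\lambda^2\frac{c_i}{C}\Big)_+.
\end{equation}
Consequently,
\[
\boxed{\ \hF\ \ge\ g_\gamma(\hP)\ \ge\ \hP-\gamma\ }
\]
and $\hF(\beta C)\ge\hP(C)-\gamma/\beta$ for every $\beta>0$.
\end{theorem}

\subsection{Grouping intervals into runs}\label{sec:runs}

Fix prices $p$ and a set $J\subseteq I$. A \emph{run} $R$ is a maximal sequence of consecutive intervals of one object that all belong to $J$. Let $s_R$ be the object's size, and let $m_R$ be the number of intervals in the run. The run has $m_R+1$ requests, with the first at time $\alpha_R$ and the last at time $\omega_R$. Distinct runs share no request. Hence their spans $[\alpha_R,\omega_R]$ are disjoint, crossing, or strictly nested.

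We spread each interval's rent over its steps. If an interval $i$ of $R$ covers step $t$, put
\[
w_R(t)=\min\{s_R,\,1/p(i)\},
\]
where $1/0=\infty$. At all other steps, put $w_R(t)=0$. Then
\begin{equation}\label{eq:w}
w_R(t)\le s_R,\qquad\text{and}\qquad \sum_{i\le t<\ell_i}p_tw_R(t)=v_i\le1\quad\text{for each interval $i$ of $R$}.
\end{equation}
The \emph{overlap} of two runs is $\langle R,R'\rangle=\sum_tp_tw_R(t)w_{R'}(t)$. By~\eqref{eq:w},
\begin{equation}\label{eq:overlap}
\langle R,R'\rangle\le s_R\cdot\#\{\text{intervals of $R'$ that share a step with $R$}\}.
\end{equation}

For $R\ne R'$, let $\nu(R',R)$ be the number of requests of $R'$ strictly between $\alpha_R$ and $\omega_R$. These requests lengthen $R$. The resource cost that the two runs impose on each other is
\[
Q(R,R')=s_R\,\nu(R',R)+s_{R'}\,\nu(R,R').
\]
Each time in $(\alpha_R,\omega_R]$ holds just one request, so $\omega_R-\alpha_R\ge m_R+\sum_{R'\ne R}\nu(R',R)$. Therefore
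\begin{equation}\label{eq:cost}
\sum_{i\in J}c_i=\sum_Rs_R(\omega_R-\alpha_R)\ \ge\ \sum_Rs_Rm_R+\sum_{\{R,R'\}}Q(R,R'),
\end{equation}
where the last sum is over unordered pairs of distinct runs.

\subsection{Overlapping runs lengthen each other}

The following coefficient measures how much of the second contribution a pair of runs must pay.

\begin{definition}[\textbf{Pair coefficient}]\label{def:kappa}
If $R'$ is strictly nested in $R$, let
\[
\kappa(R,R')=\kappa(R',R)=\min\Big\{1,\ \frac1{m_{R'}}+\Big(1-\frac{s_{R'}}{s_R\,m_{R'}}\Big)_+\Big\}.
\]
For all other pairs, including $R=R'$, let $\kappa(R,R')=1$.
\end{definition}

\begin{lemma}[\textbf{Overlap forces cost}]\label{lem:pair}
For distinct runs, $Q(R,R')\ge(1+\kappa(R,R'))\,\langle R,R'\rangle$.
\end{lemma}

\begin{proof}
Write $G=\langle R,R'\rangle$ and $Q=Q(R,R')$. If the spans are disjoint, then $G=0$.

\emph{Crossing spans.} Suppose that $\alpha_R<\alpha_{R'}<\omega_R<\omega_{R'}$. Every interval of $R'$ that shares a step with $R$ begins strictly inside the span of $R$. So~\eqref{eq:overlap} gives $G\le s_R\,\nu(R',R)$. Every interval of $R$ that shares a step with $R'$ ends strictly inside the span of $R'$, so $G\le s_{R'}\,\nu(R,R')$. Adding the two gives $Q\ge2G$.

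\emph{Nested spans.} Suppose that $R'$ is nested in $R$. Abbreviate $s=s_R$, $s'=s_{R'}$, $m=m_{R'}$, and $\nu=\nu(R,R')$. Then $Q=s(m+1)+s'\nu$. Exactly $\nu+1$ intervals of $R$ share a step with $R'$, so~\eqref{eq:overlap} gives
\[
G\le sm\qquad\text{and}\qquad G\le s'(\nu+1).
\]
If $s'\ge sm$, the first inequality gives $Q\ge s(m+1)\ge(1+1/m)G$, as required. If $s'<sm$, we use the second inequality and then the first:
\[
Q\ \ge\ G+(sm+s-s')\ \ge\ G+\frac{G}{sm}(sm+s-s')=\Big(2+\frac1m-\frac{s'}{sm}\Big)G.\qedhere
\]
\end{proof}

\subsection{Few sizes leave few places to hide}

We next show that the pair coefficient cannot be small for all pairs at once.

\begin{lemma}[\textbf{Average pair coefficient}]\label{lem:energy}
For any effective number of sizes $D$ and any weights $w_R\ge0$ with sum $W$,
\[
\sum_{R,R'}\kappa(R,R')\,w_Rw_{R'}\ \ge\ W^2/D,
\]
where the sum is over ordered pairs, including $R=R'$.
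\end{lemma}

\begin{proof}
We first claim that
\begin{equation}\label{eq:ratio}
\kappa(R,R')\ge\min\{s_R/s_{R'},\,s_{R'}/s_R\}.
\end{equation}
Only the nested case needs proof. Let $R'$ be the inner run, let $z=1/m_{R'}$, and let $r=s_R/s_{R'}$. If $r\ge1$, then $z+(1-z/r)_+\ge1$. If $r<1$ and $z\ge r$, then $\kappa\ge z\ge r$. If $z<r<1$, then $z+1-z/r=1-z(1-r)/r\ge r$. This proves the claim.

Next, suppose that the runs are partitioned into groups, with $\kappa\ge\theta_j>0$ for all pairs within group $j$. If group $j$ has weight $W_j$, then Cauchy--Schwarz gives
\begin{equation}\label{eq:groups}
\sum_{R,R'}\kappa(R,R')\,w_Rw_{R'}\ge\sum_j\theta_jW_j^2\ge\frac{W^2}{\sum_j1/\theta_j}.
\end{equation}
We now treat the three choices of $D$. Let $s_{\min}$ be the smallest size.

(i) Group the runs by size. By~\eqref{eq:ratio}, we can take every $\theta_j=1$ in~\eqref{eq:groups}.

(ii) Let $\Lambda=\ln\Delta$ and $u_R=\ln(s_R/s_{\min})\in[0,\Lambda]$. By~\eqref{eq:ratio}, $\kappa(R,R')\ge e^{-|u_R-u_{R'}|}$. It therefore suffices that
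\begin{equation}\label{eq:magnitude}
\sum_{R,R'}e^{-|u_R-u_{R'}|}w_Rw_{R'}\ge\frac{W^2}{1+\Lambda/2}.
\end{equation}
This is a form of the known fact that a segment of length $\Lambda$ has magnitude $1+\Lambda/2$~\cite{lw}. Appendix~\ref{app:magnitude} gives a direct proof.

(iii) Put all runs with $m_R\le\mu$ into one group. Within it, $\kappa\ge1/\mu$. Group the remaining runs by $\lfloor\log_b(s_R/s_{\min})\rfloor$. This gives at most $1+\ln\Delta/\ln b$ further groups. In each of them, sizes are within a factor $b$ and runs have more than $\mu$ intervals, so $\kappa\ge1-b/\mu$. Now apply~\eqref{eq:groups}.
\end{proof}

\subsection{Combining the pieces: Proof of Theorem~\ref{thm:upper}}\label{sec:together}

\begin{proof}
Take optimal prices in~\eqref{eq:dual} and any $J\subseteq I$. Let $A=\sum_{i\in J}c_i$, $V=\sum_{i\in J}v_i$, and $W(t)=\sum_Rw_R(t)$. By~\eqref{eq:w}, $V=\sum_tp_tW(t)$.

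By~\eqref{eq:overlap}, $s_Rm_R\ge\langle R,R\rangle$. We substitute this and Lemma~\ref{lem:pair} into~\eqref{eq:cost}, and then apply Lemma~\ref{lem:energy} at each step:
\[
A\ \ge\ \frac12\sum_{R,R'}\big(1+\kappa(R,R')\big)\langle R,R'\rangle
\ \ge\ \frac12\Big(1+\frac1D\Big)\sum_tp_tW(t)^2
=\frac1{4\gamma}\sum_tp_tW(t)^2.
\]
Cauchy--Schwarz gives $V^2\le P\sum_tp_tW(t)^2\le4\gamma PA$. Hence
\[
\lambda V\le2\lambda\sqrt{\gamma PA}\le CP+\gamma\lambda^2A/C.
\]
Every term $1-v_i$ in~\eqref{eq:dual} is nonnegative, and $\lambda\le1$. Therefore
\[
N\hF\ \ge\ CP+\lambda(|J|-V)\ \ge\ \lambda|J|-\gamma\lambda^2A/C.
\]
Choosing $J=\{i:\lambda>\gamma\lambda^2c_i/C\}$ proves~\eqref{eq:master}.

Finally, let $x$ be PFOO-L's solution at capacity $C$. Applying~\eqref{eq:master} at capacity $\beta C$ and using~\eqref{eq:budget} gives
\[
\hF(\beta C)\ \ge\ \frac1N\sum_{i\in I}x_i\Big(\lambda-\gamma\lambda^2\frac{c_i}{\beta C}\Big)\ \ge\ \lambda\hP(C)-\frac{\gamma\lambda^2}{\beta}.
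\]
Setting $\beta=1$ and optimizing $\lambda$ gives the boxed inequality. Setting $\lambda=1$ gives the last claim.
\end{proof}

\section{Nested Scans Show That the Guarantee Is Tight}\label{sec:lower}

We now generalize Figure~\ref{fig:example} and determine the worst-case gap.

\subsection{The construction}

\begin{definition}[\textbf{Nested scan}]
Fix integers $d\ge1$, $q\ge2$, and $k\ge1$. The block $B_0$ is empty. For $1\le j\le d$, let
\[
B_j=X_j\,B_{j-1}\,X_j\,B_{j-1}\cdots B_{j-1}\,X_j,
\]
with $q$ copies of $B_{j-1}$ and $q+1$ scans $X_j$. These scans request the same $kq^{j-1}$ \emph{level-$j$} objects in the same order. Different copies of a block use disjoint objects, as do different levels. The steps between consecutive scans within a copy of $B_1$ are called \emph{marks}.
\end{definition}

By induction, $B_j$ has $j(q+1)kq^{j-1}$ requests and $q^j$ marks. The trace $B_d$ contains $q^{d-j}$ copies of $B_j$, so it has $kq^d$ intervals at each level. In total, it has $n=dkq^d$ intervals and $n(1+1/q)$ requests. A level-$j$ interval spans one copy of $B_{j-1}$. It covers $q^{j-1}$ marks and has reuse distance
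\begin{equation}\label{eq:L}
L_j=kq^{j-1}\big(1+(j-1)(1+1/q)\big).
\end{equation}
Suppose that level-$j$ objects have size $s^{(j)}$. For any $x$ that satisfies~\eqref{eq:cap}, let $\bar x_j$ be its average over the level-$j$ intervals. Averaging~\eqref{eq:cap} over the $q^d$ marks gives
\begin{equation}\label{eq:marks}
\sum_{j=1}^d s^{(j)}kq^{j-1}\,\bar x_j\le C.
\end{equation}
To \emph{pad} a trace is to add requests to new objects, each requested once and each of the smallest size already in use.

\begin{lemma}[\textbf{Gap of a nested scan}]\label{lem:scan}
Let $s^{(j)}=q^{d-j}$, and put
\[
\rho=\frac1d+\frac{d-1}{dq},\qquad \gamma'=\frac1{2(1+\rho)}.
\]
The intervals of $B_d$ have total cost $A=(1+\rho)n^2/(2q)$, and FOO-L gets at most $qC$ hits at any capacity $C$. After padding to length $N=(1+\rho)n$, the gap at capacity $C=n/(2q)$ is at least $\gamma'$. The largest object then has size $2C/(dk)$.
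\end{lemma}

\begin{proof}
By~\eqref{eq:L},
\[
A=kq^d\sum_jq^{d-j}L_j=k^2q^{2d-1}\Big(d+\Big(1+\frac1q\Big)\frac{d(d-1)}2\Big)=\frac{(1+\rho)n^2}{2q}.
\]
By~\eqref{eq:marks}, the number of hits is $kq^d\sum_j\bar x_j\le qC$.

The padding is possible because $(1+\rho)n$ is an integer and $\rho\ge1/q$. At the stated capacity, $A=NC$, so PFOO-L gets all $n$ hits. FOO-L gets at most $n/2$. The gap is thus at least $n/(2N)=\gamma'$. The largest size is $q^{d-1}=2C/(dk)$.
\end{proof}

Figure~\ref{fig:example} is the case $d=q=2$ and $k=1$. Concatenating copies of a trace on disjoint objects changes neither $\hP$ nor $\hF$. The gap therefore persists on arbitrarily long traces whose costs have the same distribution in every period.

\subsection{The worst-case gap}

\begin{theorem}[\textbf{Exact worst-case gap}]\label{thm:exact}\leavevmode
\begin{enumerate}
\item[(a)] Over all traces with at most $d$ sizes and all capacities, the supremum of the gap is $\gamma_d=\frac d{2(d+1)}$. Moreover, for each $y\in[0,1]$, some sequence of such instances has $\hP\to y$ and $\hF\to g_{\gamma_d}(y)$.
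\item[(b)] Over all traces with sizes within a factor $\Delta$ and all capacities, the supremum of the gap is
\[
\frac12-(1+o(1))\frac{\ln\ln\Delta}{2\ln\Delta}\qquad\text{as }\Delta\to\infty.
\]
\end{enumerate}
Both statements remain true if all sizes must be at most $\delta C$, for any fixed $\delta>0$.
\end{theorem}

\begin{proof}
In each construction below, letting $k\to\infty$ makes the objects arbitrarily small relative to the cache.

(a) Theorem~\ref{thm:upper} gives $\hF\ge g_{\gamma_d}(\hP)\ge\hP-\gamma_d$. In Lemma~\ref{lem:scan}, $\gamma'\le\gamma_d$ and $\gamma'\to\gamma_d$ as $q\to\infty$. This determines the supremum. To match the whole curve, we let $k\to\infty$ and then $q\to\infty$ in the following traces.

If $0<y<2\gamma_d$, then $y\le2\gamma'$ for large $q$. Pad $B_d$ to length $N=\lceil n/y\rceil$ and take $C=A/N$. Then $\hP=n/N\to y$ and $\hF\le qA/N^2=\hP^2/(4\gamma')$.

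If $2\gamma_d<y<1$, pad to length $N=(1+\rho)n$ and let $z=\lfloor yN\rfloor-n\ge0$. For large $q$, there are at least $z+1$ padding requests. Direct the last $z+1$ of them to one new object of size $1$, and take $C=n/(2q)+1$. The $z$ new intervals cost $1$ each, so PFOO-L still buys every interval. Thus $\hP=(n+z)/N\to y$, while $\hF\le(n/2+q+z)/N=\hP-\gamma'+q/N$.

The remaining three values of $y$ follow by taking limits.

(b) Let $\Lambda=\ln\Delta$. In Definition~\ref{def:D}(iii), take $\mu=\Lambda/\ln^2\Lambda$ and $b=\Lambda/\ln^3\Lambda$. Then $D=(1+o(1))\Lambda/\ln\Lambda$, and Theorem~\ref{thm:upper} bounds the gap by $\frac12-\frac1{2(D+1)}$.

For the lower bound, use Lemma~\ref{lem:scan} with $q=\lceil\Lambda\rceil$ and $d=1+\lfloor\Lambda/\ln q\rfloor$. The sizes are within a factor $q^{d-1}\le\Delta$. Also, $\rho\le1/d+1/q=(1+o(1))\ln\Lambda/\Lambda$ and $\gamma'\ge\frac12-\frac\rho2$.
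\end{proof}

The numerical upper bounds in Table~\ref{tbl:summary} use Definition~\ref{def:D}(ii). The lower bounds use Lemma~\ref{lem:scan} with $(d,q)=(4,10)$, $(6,15)$, and $(8,19)$.

\section{Per-Object Statistics Cannot Improve on PFOO-L}\label{sec:profile}

PFOO-L uses only the product of size and reuse distance. One might hope to correct it with richer statistics, such as popularities or the burstiness of each object. This section shows that they do not help in the worst case.

\begin{definition}[\textbf{Profile}]
The \emph{profile} of a trace is the multiset that contains, for each object, its size together with the ordered list of its reuse distances.
\end{definition}

The profile determines the trace length, PFOO-L, and the joint distribution of size, popularity, and reuse distance. It omits only the time at which each object is first requested.

\begin{theorem}[\textbf{One profile, two optima}]\label{thm:profile}
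For every trace $\sigma$, capacity $C$, and $\varepsilon>0$, there are traces $\sigma^+$ and $\sigma^-$ with the same profile, and a capacity $C'$, such that
\[
\hO(\sigma^+,C')\ge\hP(\sigma,C)-\varepsilon,\qquad
\hO(\sigma^-,C')\le\hF(\sigma,C),
\]
and $|\hP(\sigma^\pm,C')-\hP(\sigma,C)|\le\varepsilon$. Both traces use only sizes that occur in $\sigma$, and these are at most $\varepsilon C'$.
\end{theorem}

Both traces interleave many copies of $\sigma$. In $\sigma^-$ the copies are in phase, so their conflicts coincide. In $\sigma^+$ they are staggered, so their loads average out.

\begin{proof}
Let $\sigma$ have length $N$. Fix large integers $r$ and $k$, and put $K=kN$ and $C'=KC$. We build $K$ \emph{lanes}, numbered $j=0,\dots,K-1$. Lane $j$ consists of $o_j$ padding requests, then $r$ copies of $\sigma$, and then $N-o_j$ padding requests. Every copy uses its own objects. We merge the lanes round robin. For $\sigma^-$ we take $o_j=0$, and for $\sigma^+$ we take $o_j=j\bmod N$. Merging multiplies every reuse distance by exactly $K$, so the two profiles agree.

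\emph{PFOO-L.} By averaging, we may assume that PFOO-L uses the same $x$ in every copy. Its constraint then becomes $\sum_ic_ix_i\le(1+1/r)NC$, and its objective becomes $\frac r{r+1}\cdot\frac1N\sum_ix_i$. Its value therefore lies between $\frac r{r+1}\hP(\sigma,C)$ and $\hP(\sigma,C)$.

\emph{The trace $\sigma^-$.} Between two rounds, all lanes are at the same step. Take any feasible solution, and average it over the lanes and over the $r$ copies. The capacity constraints between rounds show that the result satisfies~\eqref{eq:cap} for $\sigma$ at capacity $C$. Hence $\hO(\sigma^-,C')\le\hF(\sigma,C)$.

\emph{The trace $\sigma^+$.} Use PFOO-L's solution $x$ for $\sigma$ in every copy. Let $\load(t)$ be its load in $\sigma$, with $\load(0)=0$. Then $\sum_{t=0}^{N-1}\load(t)\le NC$. After lane $j$ has issued $u$ requests, it contributes load at most $\load((u-o_j)\bmod N)$.

Divide the lanes into $k$ groups of $N$ consecutive lanes. At any step of the merged trace, there is a $u$ such that an initial segment of the lanes has issued $u+1$ requests and the other lanes have issued $u$. A group on one side of this boundary sees every residue once, so it contributes at most $NC$. At most one group straddles the boundary, and it contributes at most $2NC$. The total load is thus at most $(k+1)NC=(1+1/k)C'$. Scaling $x$ down gives
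\[
\hF(\sigma^+,C')\ge\frac k{k+1}\cdot\frac r{r+1}\,\hP(\sigma,C).
\]
As $k\to\infty$, the sizes become negligible relative to $C'$. Lemma~\ref{lem:round} completes the proof.
\end{proof}

\begin{corollary}[\textbf{Limits of profile-based estimates}]
Let $\Gamma$ be the worst-case gap for either class of traces in Theorem~\ref{thm:exact}. Consider any estimate of OPT's miss ratio that depends only on the profile and the capacity. Its worst-case additive error on that class is at least $\Gamma/2$. If the estimate is always a lower bound, its worst-case error is at least $\Gamma$. Both claims hold even if all sizes are at most $\delta C$, for any fixed $\delta>0$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:profile}, with $\varepsilon\le\delta$, to a trace whose gap exceeds $\Gamma-\varepsilon$. The estimate is the same on $\sigma^+$ and $\sigma^-$, but their optimal miss ratios differ by at least $\Gamma-2\varepsilon$. Let $\varepsilon\to0$.
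\end{proof}

For sizes at most $\delta C$, Lemma~\ref{lem:round} shows that both limits are attained to within $2\sqrt\delta$. PFOO-L attains the second, and PFOO-L's miss ratio plus $\Gamma/2$ attains the first.

\section{Refining the Worst Case}\label{sec:refine}

So far the adversary has chosen both the resource costs and the capacity. We now remove each of these freedoms in turn.

\subsection{The worst case for a given histogram is a knapsack}

The \emph{cost histogram} of an instance is the distribution of $c_i/C$ over its $N$ requests, with value $\infty$ for $i\notin I$. PFOO-L solves a knapsack of capacity $1$ in which interval $i$ weighs $(c_i/C)/N$. We show that replacing $N$ by the interval's \emph{rank} gives the worst case for FOO-L. For an ordered list of positive numbers, define
\[
\Knap(a_1,\dots,a_n)=\max\Big\{\sum_jx_j:\ x\in[0,1]^n,\ \sum_j\frac{a_j}{j}\,x_j\le1\Big\}.
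\]

\begin{theorem}[\textbf{Rank knapsack}]\label{thm:rank}\leavevmode
\begin{enumerate}
\item[(a)] For every trace and capacity, some ordering $a_1,\dots,a_n$ of the numbers $c_i/C$, $i\in I$, satisfies $\hF\ge\Knap(a)/N$.
\item[(b)] Take any ordered list $a_1,\dots,a_n$ of positive numbers, any integer $N>n$, and any $\varepsilon>0$. Some instance with sizes at most $\varepsilon C$ has $\hF\le\Knap(a)/N+\varepsilon$, and its cost histogram has mass $1/N$ for each entry $a_j$ and the remaining mass at $\infty$.
\end{enumerate}
\end{theorem}

Thus the infimum of $\hF$ over instances with a given histogram equals the infimum of $\Knap(a)/N$ over lists with that histogram. Part (a) uses the covering argument behind Riesz's one-sided maximal inequality~\cite{riesz}.

\begin{proof}
(a) Take optimal prices in~\eqref{eq:dual}, and let $\bar p_i=p(i)/(\ell_i-i)$. We claim that for each $\theta>0$, at most $P/\theta$ intervals have $\bar p_i\ge\theta$. Among those intervals, select the one that starts first, discard all that start at a step it covers, and repeat. The selected intervals are disjoint, so their total length is at most $P/\theta$. They cover the first step of every interval with $\bar p_i\ge\theta$, and these first steps are distinct. This proves the claim.

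Order the intervals by decreasing $\bar p_i$. If interval $i$ has rank $j$, the claim gives $\bar p_i\le P/j$. Its rent is therefore $v_{(j)}\le c_i\bar p_i\le CPa_j/j$. For any feasible $x$ in the knapsack,
\[
\sum_jx_j\ \le\ \sum_jx_jv_{(j)}+\sum_j(1-v_{(j)})\ \le\ CP+\sum_j(1-v_{(j)})=N\hF.
\]

(b) Take a nested scan with one level for each of the $n$ entries and with $q\ge\max\{2,n,1/\varepsilon\}$. It has $kq^n\,n(1+1/q)\le kq^nN$ requests. Pad it to length $kq^nN$, and give level $j$ the size $s^{(j)}=a_jC/L_j$. Each level has $kq^n$ intervals, so the histogram is as required. The sizes tend to zero as $k\to\infty$.

By~\eqref{eq:L}, $L_j\le kq^{j-1}j(1+1/q)$. So~\eqref{eq:marks} gives $\sum_j\bar x_ja_j/j\le1+1/q$. The hit ratio $\frac1N\sum_j\bar x_j$ is therefore at most $(1+1/q)\Knap(a)/N\le\Knap(a)/N+\varepsilon$.
\end{proof}

For example, suppose that every interval costs at most $aC$. Let $x_j$ be the length of $[j-1,j]\cap[ne^{-1/a},n]$. Then $\sum_jx_ja/j\le a\int_{ne^{-1/a}}^n dt/t=1$. Hence FOO-L misses at most a fraction $e^{-1/a}$ of the reuses. Part (b), with $n\to\infty$ equal entries, shows that this is tight.

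\subsection{No trace has a large gap at most cache sizes}

Miss ratio curves are usually drawn with a logarithmic capacity axis. On that axis, the average gap is small when the range is wide. The upper bound below converts extra capacity into a statement about most capacities, an idea from Young's loose competitiveness~\cite{young}.

\begin{theorem}[\textbf{Average gap along the curve}]\label{thm:curve}
For every trace, every $C_0>0$, and every $U\ge2$,
\[
\frac1U\int_0^U\big(\hP(C_0e^u)-\hF(C_0e^u)\big)\,du\ \le\ \frac{1+\ln(U/2)}U.
\]
As $U\to\infty$, there are traces with equal sizes on which this average, with $C_0=1$, is $(1-o(1))\ln U/U$.
\end{theorem}

\begin{proof}
Let $f(u)=\hF(C_0e^u)$, which is nondecreasing and lies in $[0,1]$. Theorem~\ref{thm:upper} with $\beta=U/2$ gives $\hP(C_0e^u)\le f(u+\ln\beta)+1/U$. Moreover,
\[
\int_0^U\big(f(u+\ln\beta)-f(u)\big)\,du=\int_0^{\ln\beta}\big(f(U+u)-f(u)\big)\,du\le\ln\beta.
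\]
This proves the upper bound. Appendix~\ref{app:curve} gives the matching traces.
\end{proof}

\section{Conclusion and future work}

We asked how far PFOO-L can fall below the optimum, and whether it can be improved cheaply. For objects that are small relative to the cache, its worst-case error is $1/4$ with one size and $1/3$ with two, and it approaches $1/2$ as sizes diversify. No lower bound based on per-object statistics does better. An improvement must use the relative timing of different objects.

These are worst-case results, and they are consistent with the small errors measured in~\cite{foo}. They show why it matters that those measurements paired PFOO-L with a feasible schedule. A large distance from PFOO-L alone does not establish that a policy can be improved.

Two questions remain open. The first is the exact worst-case error against OPT when objects may be as large as the cache. The second is how much the worst case improves, with variable sizes, when the summary also includes stack distances.

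\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

The incidence matrix of steps and intervals has consecutive ones in each column, so it is totally unimodular. This gives the statement about equal sizes.

For the general statement, we may assume that $\epsilon:=\sqrt\delta<1/2$. Take an optimal solution for FOO-L. Set its variables to zero for objects larger than $\delta C$, and multiply the others by $1-2\epsilon$. The resulting vector $x'$ has hit ratio at least $\hF-\phi-2\epsilon$.

Let $b_j=\delta C(1+\epsilon)^{-j}$ for $j\ge0$, and let class $j$ contain the intervals with size in $(b_{j+1},b_j]$. Let $y_j(t)$ be the sum of $x'_i$ over the intervals of class $j$ that cover $t$. By total unimodularity, class $j$ has an integral solution that uses at most $\lceil y_j(t)\rceil$ intervals at each step $t$ and has at least as many hits as $x'$ has in that class. The union of these solutions has load at most
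\[
\sum_jb_j\big(y_j(t)+1\big)\le(1+\epsilon)(1-2\epsilon)C+\delta C\,\frac{1+\epsilon}{\epsilon}=(1-\epsilon^2)C.
\]
It is therefore feasible. \qed

\subsection{Proof of inequality~\eqref{eq:magnitude}}\label{app:magnitude}

For $u\in[0,\Lambda]$, let $e_u(z)=e^{u-z}$ for $z\ge u$, and let $e_u(z)=0$ otherwise. Let $\psi(z)=1$ on $[0,\Lambda]$, and let $\psi(z)=2e^{\Lambda-z}$ for $z>\Lambda$. Integrating over $z\ge0$ gives
\[
\int e_ue_{u'}=\tfrac12e^{-|u-u'|},\qquad \int e_u\psi=1,\qquad\int\psi^2=\Lambda+2.
\]
Apply Cauchy--Schwarz to $\psi$ and $f=\sum_Rw_Re_{u_R}$:
\[
W^2=\Big(\int f\psi\Big)^2\le(\Lambda+2)\int f^2=\Big(1+\frac\Lambda2\Big)\sum_{R,R'}e^{-|u_R-u_{R'}|}w_Rw_{R'}.
\]
This is~\eqref{eq:magnitude}. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:curve}}\label{app:curve}

The gap is nonnegative, so it suffices to treat large integers $U$. The trace has $U$ phases of $T$ requests each. Phase $j$ cyclically scans its own $n_j=\lceil e^j\rceil$ objects of size $1$, so each of its intervals costs $n_j$. Let $C=e^u$ with $0\le u\le U-\ln U$.

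Summing~\eqref{eq:cap} over phase $j$ shows that FOO-L gets at most $CT/n_j$ hits in that phase. Thus
\[
\hF\le\frac1U\sum_{j=1}^U\min\{1,e^{u-j}\}\le\frac{u+2}U.
\]
Let $m=\lfloor u+\ln(U/4)\rfloor\le U$. The first $m$ phases have total cost at most $4Te^m\le UTC$, so PFOO-L can buy all of their intervals. They contain $mT-\sum_{j\le m}n_j$ intervals. Choose $T\ge2\sum_{j\le U}n_j$. Then $\hP\ge(m-1/2)/U$, and so
\[
\hP-\hF\ge\frac{\ln U-\ln4-7/2}{U}\ge\frac{\ln U-5}U.
\]
This holds on a fraction $1-\ln U/U$ of the range, which proves the claim. \qed

\end{document}
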